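\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newenvironment{Proof}{\noindent\textbf{Proof: }}{\hfill$\square$\medskip}

\title{Stability under a Global Ranking\\ A Proof by Erasing the Worst Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gai, Mathieu, Reynier and de Montgolfier studied finite networks in which peers share a strict global ranking and have $B$ collaboration slots in total. They showed that there is a unique stable configuration, that every sequence of active initiatives leads to it, and that $B/2$ well chosen initiatives suffice. We obtain all these statements, for every initial configuration, from one short induction. It erases a pair of peers who rank each other last, because such a pair has no influence on any other. No preference cycle, potential function or update of the quotas is needed.

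We also give a short proof of their two limit theorems for $1$-matching on Erd\H{o}s--R\'enyi graphs with fixed edge probability.
\end{abstract}

\noindent\textbf{Key-words:} P2P, stable $b$-matching, global ranking, convergence

\section{Introduction}

\paragraph{Motivation}
In a collaborative network such as BitTorrent, peers keep replacing their partners by better ones. Gai, Mathieu, Reynier and de Montgolfier~\cite{GMRM} model this as a stable $b$-matching problem with a global ranking. Their study of stratification rests on one result, \cite[Theorem~1]{GMRM}: the process always ends in the same stable configuration, and it can get there quickly. Their argument has three ingredients. Existence and uniqueness are drawn from the work of Tan~\cite{Tan}, the short sequence comes from a greedy algorithm, and termination is shown by extracting a preference cycle from a periodic trajectory.

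Other proofs are available. Lebedev \emph{et al.}~\cite{Leb} treat all acyclic preferences. They extract one cycle for uniqueness and another for termination. For the short sequence they repeatedly fix a \emph{loving pair}, made of two peers who rank each other first, and reduce the quotas. The simplest route we know regards the preferences as a ranking of pairs~\cite{ALMO,AGMRV,Acyc}; see also the account in~\cite{HW}. A lexicographic potential then gives termination, while a separate greedy argument on the best pairs gives uniqueness and the short sequence.

\paragraph{Contribution}
These proofs start from the best pairs. But a best pair affects its neighbors: it uses up their slots, and it breaks their collaborations when it appears. We start from the worst pair, which affects no other. Erasing it maps the whole process to the same process on a smaller graph with the same quotas. One induction then gives termination and the short sequence, and existence and uniqueness follow formally. We never order configurations, compare two stable ones, show that a pair is unbreakable, or check that a candidate is stable. No outside result is used.

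The idea has relatives. It is noted in~\cite[Section~5]{GMRM} that the probability that two peers are stable mates does not depend on the peers ranked below both; we use a dynamic form of this remark. Roth and Vande Vate~\cite{RV} build paths to stability by admitting agents one at a time. Robert's theorem on acyclic Boolean networks~\cite{Rob} has similar conclusions, and induction on subnetworks is a standard method there~\cite{Ric}. We have not seen the argument below applied to stable matchings. The theorem itself is not new.

\paragraph{Roadmap}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:random} deals with the limit theorems for random graphs, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

The peers are $1,\dots,n$, and a smaller label means a better peer. Peer $i$ has a \emph{quota} of $b(i)$ slots, and $B=\sum_i b(i)$. The \emph{acceptance graph} is an arbitrary set $E$ of pairs of distinct peers. Two peers are \emph{neighbors} if they form a pair of $E$, and \emph{mates} in a set $X\subseteq E$ if they form a pair of $X$. A \emph{configuration} is a set $C\subseteq E$ in which each peer $i$ has at most $b(i)$ mates. Thus $|C|\le B/2$. We write $X+f$ for $X\cup\{f\}$ and $X-f$ for $X\setminus\{f\}$, whether or not $f$ is in $X$.

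Say that a pair $\{i,j\}\in E$ \emph{fits} $X$ if, in $X$,
\begin{center}
$i$ has fewer than $b(i)$ mates better than $j$, and\\
$j$ has fewer than $b(j)$ mates better than $i$.
\end{center}
A pair $f$ \emph{blocks} a configuration $C$ if $f\notin C$ and $f$ fits $C$. This is the usual condition that each end of $f$ has a free slot or a mate worse than the other end. A configuration is \emph{stable} if no pair blocks it.

An \emph{active initiative}, or \emph{step} for short, \emph{forms} a blocking pair $f$. The pair is added, and an end of $f$ that now exceeds its quota drops its worst mate. In other words, $C$ is replaced by the configuration
\[
C*f=\{\,g\in C+f \;:\; g \text{ fits } C+f\,\}.
\]
A \emph{run} is a sequence of successive steps, starting from any configuration.

\paragraph{Note on ties}
As in~\cite{GMRM}, the ranking is strict. Uniqueness can fail otherwise: for three equally ranked peers on a triangle, with one slot each, every single pair is a stable configuration.

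\section{Existence, uniqueness and convergence}
\label{sec:main}

\begin{Thm}[\cite{GMRM}]\label{thm:main}
Under a strict global ranking, for every acceptance graph and all quotas:
\begin{enumerate}
\item[(a)] every run is finite;
\item[(b)] there is a configuration $M$ that can be reached from every configuration in at most $|M|\le B/2$ steps.
\end{enumerate}
Moreover, $M$ is the unique stable configuration, and every run that cannot be extended ends at $M$.
\end{Thm}

\begin{Proof}
We prove (a) and (b) by induction on $|E|$, the case $E=\emptyset$ being trivial. Take $e=\{i,j\}\in E$ with $i+j$ maximal. Each end of $e$ is the worst neighbor of the other, so $e$ is never counted in the definition of ``fits''. Hence, for any configuration $C$ and any pair $f\neq e$,
\begin{equation}\label{eq:other}
f \text{ blocks } C \iff f \text{ blocks } C-e,
\quad\text{and then } (C*f)-e=(C-e)*f.
\end{equation}
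As for $e$, its ends prefer all their other mates, so it needs a free slot at both. That is, for $e\notin C$,
\begin{equation}\label{eq:worst}
e \text{ blocks } C \iff C+e \text{ is a configuration},
\quad\text{and then } C*e=C+e.
\end{equation}

(a) Erase $e$ from all the configurations of a run. By \eqref{eq:worst}, the steps that form $e$ now change nothing. By \eqref{eq:other}, the other steps make up a run on $E-e$, so there are finitely many of them. Since $e$ cannot be formed twice in a row, the run is finite.

(b) Let $M'$ be given by (b) for $E-e$. From any configuration $C$, form the at most $|M'|$ pairs that lead from $C-e$ to $M'$. By \eqref{eq:other} this is possible, and we arrive at $M'$ or $M'+e$. If $M'+e$ is not a configuration, we are at $M'$, and $M=M'$ works. If it is one, $M=M'+e$ works, because by \eqref{eq:worst} one more step adds $e$ when it is missing.

Finally, (a) shows that stable configurations exist and that every run that cannot be extended ends at one. No step leaves a stable configuration, so by (b) it must be $M$.
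\end{Proof}

The proof is complete. The following remarks show that it also covers the variants of the model.

\paragraph{Best mate initiatives}
In the run built for (b), each pair formed is the best blocking pair of both its ends. For the steps copied from $E-e$ this holds by induction: the only possible extra blocking pair is $e$, which both its ends rank last. If $e$ is formed, it is formed from $M'$, which no other pair blocks. So the bound $B/2$ holds for the \emph{best mate} strategy of~\cite{GMRM}. The bound is attained when the quotas equal the degrees and the initial configuration is empty.

\paragraph{Other dropping rules}
One may let an end of the new pair drop any mates that are worse than its new mate, as long as the quotas are respected. Erasing $e$ from such a step that forms $f\ne e$ gives a step of the same kind, and forming $e$ still drops nothing. So the proof of (a) is unchanged, and these runs also lead to $M$.

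\paragraph{Acyclic preferences}
The ranking served only to find two neighbors who rank each other last. Suppose instead that each peer has its own strict preferences, with no cycle of three or more peers in which each prefers its successor to its predecessor. This property survives the deletion of pairs. If $E\neq\emptyset$, the map sending each non-isolated peer to its worst neighbor has a cycle. That cycle has length two, since otherwise its reverse would be a forbidden cycle. (This mirrors the construction of loving pairs in~\cite{Leb}.) The same proof therefore gives Theorems~1 and~3 and Corollary~1 of~\cite{Leb}.

\section{Random acceptance graphs}
\label{sec:random}

The two other theorems of~\cite{GMRM} describe the mate of a fixed peer when many worse peers are added. We prove them here with an explicit error term.

\subsection{Model}

All quotas are $1$, and each pair is acceptable independently with a fixed probability $p\in(0,1]$. In the \emph{exact model}, $D(i,j)$ is the probability that $i$ and $j$ are mates in the stable configuration. In the \emph{independent model} of~\cite{GMRM}, $D$ is instead defined by $D(i,i)=0$ and, for $i\neq j$,
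\begin{equation}\label{eq:rec}
D(i,j)=p\,S(i,j)\,S(j,i),\qquad\text{where } S(i,j)=1-\sum_{k<j}D(i,k).
\end{equation}
In both models, let $\mathcal M_i(n,p)=\sum_{j\le n}D(i,j)\,\delta_j$.

\subsection{Convergence of the mate distribution}

\begin{Thm}\label{thm:random}
In both models, $D(i,j)$ is nonnegative and does not depend on $n\ge\max(i,j)$. For $n\ge i$,
\begin{equation}\label{eq:tail}
0\le 1-\sum_{j\le n}D(i,j)\le \exp\bigl(-p(n-i)\bigr).
\end{equation}
Hence, for fixed $i$ and $p>0$, the measure $\mathcal M_i(p)=\sum_{j\ge1}D(i,j)\,\delta_j$ is a probability. Its restriction to $\{1,\dots,n\}$ is $\mathcal M_i(n,p)$, which tends to it in total variation as $n\to\infty$. Its image under $j\mapsto j/n$ tends weakly to $\delta_0$.
\end{Thm}

This contains Lemma~1 and Theorems~2 and~3 of~\cite{GMRM}. The statements on measures follow at once from \eqref{eq:tail}, which shows that $\mathcal M_i(p)$ has mass $1$ and that its mass beyond $\varepsilon n$ tends to $0$ for each $\varepsilon>0$.

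\subsubsection*{Proof for the independent model}
Equation \eqref{eq:rec} determines $D$ by recursion on $i+j$. It is symmetric and does not involve $n$. It gives $S(i,1)=1$, $S(i,i+1)=S(i,i)$, and
\[
S(i,j+1)=S(i,j)\bigl(1-pS(j,i)\bigr)\qquad(j\ne i).
\]
By induction on $i+j$, all values of $S$ lie in $[0,1]$. So $D\ge0$, and each row of $D$ has sum at most $1$. Using the symmetry of $D$,
\[
\sum_{j\le n,\ j\ne i}S(j,i)
= n-1-\sum_{k<i}\ \sum_{j\le n,\ j\neq i}D(k,j)\ \ge\ n-i .
\]
Therefore
\[
0\le S(i,n+1)=\prod_{j\le n,\ j\ne i}\bigl(1-pS(j,i)\bigr)\le\exp\bigl(-p(n-i)\bigr),
\]
which is \eqref{eq:tail}. \hfill$\square$

\subsubsection*{Proof for the exact model}
Let $M$ be the stable configuration. If peer $n$ is not isolated, then $n$ and its worst neighbor rank each other last. So \eqref{eq:other} applies to their pair $e$, and $M-e$ is the stable configuration of $E-e$. Repeating this until $n$ is isolated shows that peer $n$ has no effect on the stable pairs among the other peers. Thus $D(i,j)$ does not depend on $n$.

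Now let $N$ be the stable configuration of the graph without peer $i$. Let $J$ be the set of peers other than $i$ that have no mate better than $i$ in $N$. Only $i-1$ peers are better than $i$, so $|J|\ge n-i$. If $i$ has no mate in $M$, then $M$ is also stable in the graph without $i$, so $M=N$. In that case $i$ has no neighbor in $J$, since the two would block $M$. The set $J$ is independent of the pairs containing $i$. Hence $i$ is unmated with probability at most $(1-p)^{n-i}\le\exp(-p(n-i))$. \hfill$\square$

\medskip
The fluid limit for $p=d/n$, which is a conjecture in~\cite{GMRM}, is not considered here. It is the subject of later work by Mathieu, Postelnicu and Reynier~\cite{MPR}.

\section{Conclusion}
\label{sec:conclusion}

Under a strict global ranking, the rest of the network behaves in the same way whether or not the worst pair is present. Runs can therefore be projected to the graph without that pair, which gives termination. They can also be copied back from it, which gives a common destination within $B/2$ steps. Existence and uniqueness of the stable configuration are consequences of these two facts.

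\begin{thebibliography}{99}

\bibitem{ALMO} D.~J. Abraham, A. Levavi, D.~F. Manlove and G. O'Malley. The stable roommates problem with globally ranked pairs. \emph{Internet Mathematics}, 5(4):493--515, 2008.

\bibitem{AGMRV} H. Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H. R\"oglin and B. V\"ocking. Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing}, 40(1):92--106, 2011.

\bibitem{Acyc} A.-T. Gai, D. Lebedev, F. Mathieu, F. de Montgolfier, J. Reynier and L. Viennot. Acyclic preference systems in P2P networks. arXiv:0704.3904, 2007.

\bibitem{GMRM} A.-T. Gai, F. Mathieu, J. Reynier and F. de Montgolfier. Stratification in P2P networks: application to BitTorrent. arXiv:cs/0612130, 2006.

\bibitem{HW} M. Hoefer and L. Wagner. Matching dynamics with constraints. arXiv:1409.4304, 2014.

\bibitem{Leb} D. Lebedev, F. Mathieu, L. Viennot, A.-T. Gai, J. Reynier and F. de Montgolfier. On using matching theory to understand P2P network design. arXiv:cs/0612108, 2006.

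\bibitem{MPR} F. Mathieu, G. Postelnicu and J. Reynier. The stable configuration in acyclic preference-based systems. arXiv:0809.0833, 2008.

\bibitem{Ric} A. Richard. Fixed point theorems for Boolean networks expressed in terms of forbidden subnetworks. arXiv:1302.6346, 2013.

\bibitem{Rob} F. Robert. \emph{Les syst\`emes dynamiques discrets}. Springer, 1995.

\bibitem{RV} A.~E. Roth and J.~H. Vande Vate. Random paths to stability in two-sided matching. \emph{Econometrica}, 58:1475--1480, 1990.

\bibitem{Tan} J.~J.~M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms}, 12(1):154--178, 1991.

\end{thebibliography}

\end{document}
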